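# On the Minimax Regret of Logarithmic Loss over Convex Sets via Uniformly Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with logarithmic loss against a convex set of experts, a problem that includes linear forecasting, mixtures of models, portfolio selection and online exp-concave optimization. For $\beta\in[1/2,1)$, we show that a class of binary experts has regret $\tilde O(n^\beta)$ if and only if its convex hull carries a suitable potential, uniformly convex in the distance between $\beta$-th powers of probabilities. Hence mirror descent attains every such rate, even against all mixtures of the experts. For every convex body in $\mathbb R^d$, we determine the minimax regret up to $o(1)$, with no regularity assumption. For the unit ball of a Banach space, the regret is sublinear exactly when the space is superreflexive. We find its order for $L_p$ and Schatten spaces, and show that an arbitrarily small change of the Hilbert norm can raise it from $\sqrt n$ to $n^{2/3}$.

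## 1 Introduction

In many classical problems with logarithmic loss, the experts form a convex set. Linear forecasters form a ball, mixtures of given models and constant rebalanced portfolios form a simplex, and quantum states form the set of density matrices. We ask how the shape of this set determines the regret.

On round $t=1,\dots,n$, the forecaster sees a context $x_t$, announces a distribution $\hat p_t$, and observes an outcome $y_t$. An expert $f$ assigns a distribution $f(\cdot|x)$ to each context. We write $\mathcal R_n(\mathcal F)$ for the minimax value of
$$\sup_{f\in\mathcal F}\sum_{t=1}^n\log\frac{f(y_t|x_t)}{\hat p_t(y_t)}$$
when contexts and outcomes are chosen adversarially. By Shtarkov's formula [Sht87], every tree of contexts gives
$$\mathcal R_n(\mathcal F)\ge\log\sum_{y_{1:n}}\sup_{f\in\mathcal F}\prod_{t=1}^n f\big(y_t\,|\,x_t(y_{1:t-1})\big).\tag{1}$$
The supremum over trees gives equality [LAR24].

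A related game is played directly on a convex set $K$. The learner picks $w_t\in K$, the adversary picks a nonzero concave function $g_t:K\to[0,\infty)$, and the loss is $-\log g_t(w_t)$. We write $\mathcal V_n(K)$ for the minimax regret against the best point of $K$. This is online optimization of arbitrary $1$-exp-concave losses, with no bound on their gradients.

### 1.1 Towards General Convex Sets

For the simplex, Ordentlich and Cover [OC98] computed $\mathcal V_n$ exactly, and its leading term in dimension $d$ is $\frac d2\log n$. For a general convex body, the uniform mixture of Hazan, Agarwal and Kale [HAK07] gives an upper bound with leading term $d\log n$. Neither result applies in infinite dimension.

The standard infinite-dimensional example is the Hilbert ball. Rakhlin and Sridharan [RS15] obtained regret $\tilde O(\sqrt n)$ for it using a barrier, while bounds based on ordinary sequential entropy stop at $n^{2/3}$ [BFR20, WHGS22]. Jia, Polyanskiy and Rakhlin [JPR25] recovered $\tilde O(\sqrt n)$ by covering the square roots of the probabilities. They also showed that square-root entropy of order $\alpha^{-p}$ determines the regret when $p\le2$. For $p>2$, their bounds leave a gap between $n^{p/(p+2)}$ and $n^{(p-1)/p}$.

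Our starting point is their analysis of the Hilbert ball, which rescales the thin caps on which a probability is close to zero. It uses the exact shape of the sphere, and it produces no algorithm. For Lipschitz losses, much more is known. Regret bounds are equivalent to the existence of uniformly convex functions, and mirror descent is universal [Pis75, SST11]. That theory does not distinguish between equivalent norms, so by Theorem 4(d) it cannot describe logarithmic loss. We develop a counterpart that does.

### 1.2 Summary of Main Results

**A geometric characterization.** For every class of binary experts and every $\beta\in[1/2,1)$, regret $\tilde O(n^\beta)$ is equivalent to the existence of potentials that are uniformly convex of order $1/(1-\beta)$ in the distance
$$\sup_{x,y}|f(y|x)^\beta-g(y|x)^\beta|.$$
Mirror descent with such a potential attains the rate against the whole convex hull.

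**Every convex body.** We prove that
$$\mathcal V_n(K)=\frac d2\log\frac n{2\pi}+\log\int_K\sup_e\sqrt{\det I_e(w)}\,dw+o(1),$$
where $I_e$ ranges over the Fisher informations of all affine observations of $w$. We also prove $\mathcal V_n(K)\le\frac d2\log n+Cd$ for all $K$ and $n$.

**Every Banach space.** In infinite dimension, the regret of the unit ball is either linear or has an exponent in $[1/2,1)$. We locate this exponent in terms of uniform convexity, and both of our bounds are attained.

### 1.3 Notation

Throughout Section 2, $\beta\in[1/2,1)$ and $q=1/(1-\beta)\ge2$. The notation $\tilde O$ hides powers of $\log n$. For a convex body $K$ containing the origin in its interior, $|K|$, $K^\circ$ and $\|\cdot\|_K$ denote its volume, polar and gauge. We write
$$\operatorname{gap}_\Phi(u,v)=\tfrac12\Phi(u)+\tfrac12\Phi(v)-\Phi\big(\tfrac{u+v}2\big).$$

### 1.4 Organization

Section 2 gives the characterization by potentials, and Section 3 treats convex bodies and Banach balls. Section 4 sketches the two main arguments. Complete proofs are in the appendix.

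## 2 Characterizing Regret through Uniformly Convex Potentials

In this section outcomes are binary, and $\mathcal F$ need not be convex. Let $c$ be the expert that always predicts $1/2$, and let $\bar{\mathcal F}=\operatorname{conv}(\mathcal F\cup\{c\})$.

**Definition 1 (root distance and potential).** Let
$$h_\beta(u,v)=\sup_{x,y}|u(y|x)^\beta-v(y|x)^\beta|.$$
For $s\ge0$, a $(\beta,s)$-*potential of height* $H$ is a convex function $\Phi:\bar{\mathcal F}\to[0,H]$ such that
$$\operatorname{gap}_\Phi(u,v)\ge h_\beta(u,v)^q-s\qquad\text{for all }u,v\in\bar{\mathcal F}.$$
We denote the infimum of such heights by $\Gamma_\beta(\mathcal F,s)$.

The distance $h_{1/2}$ is the square-root distance of [JPR25]. For $0\le b<b'\le1$, concavity and the bound $\beta^q\ge1/4$ give
$$\frac{(b'-b)^q}{4b'}\le(b'^\beta-b^\beta)^q\le\frac{(b'-b)^q}{b'}.\tag{2}$$

### 2.1 Upper Bound with Potentials

Given $\Phi$ and $\delta>0$, we run lazy mirror descent:
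$$w_t\in\arg\max_{w\in\bar{\mathcal F}}\Big\{\frac{\delta^{q-1}}2\sum_{i<t}\frac{w(y_i|x_i)}{w_i(y_i|x_i)+\delta}-\Phi(w)\Big\},\qquad \hat w_t=\frac{w_t+2\delta c}{1+2\delta}.\tag{3}$$
The forecast is $\hat w_t(\cdot|x_t)$. If the maximum is not attained, near-maximizers change the bound below by an arbitrarily small amount.

**Theorem 1.** *Let $\Phi$ be a $(\beta,s)$-potential of height $H>0$, and put $\delta=((H+2ns)/n)^{1/q}$. Use (3) if $\delta\le1/4$, and predict with $c$ otherwise. The regret against $\bar{\mathcal F}$ is at most*
$$10\,(H+2ns)^{1-\beta}\,n^\beta.$$

The proof applies unchanged on any convex set that parametrizes $\bar{\mathcal F}$ affinely. Note that $\hat w_t$ is chosen before $x_t$ is revealed.

### 2.2 Potentials from Regret Bounds

The converse holds for every class.

**Theorem 2.** *Suppose that $\mathcal R_n(\mathcal F)\le An^\beta\log^r(en)$ for all $n$, where $A\ge1$ and $r\ge0$. There is $C=C(\beta,r)$ such that*
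$$\Gamma_\beta(\mathcal F,s)\le CA^q\log^C(eA/s)\qquad\text{for all }s\in(0,1].$$

**Corollary 1.** *For every class $\mathcal F$ and $\beta\in[1/2,1)$, the following are equivalent:*

1. *$\mathcal R_n(\mathcal F)=\tilde O(n^\beta)$.*
2. *$\Gamma_\beta(\mathcal F,1/n)=\tilde O(1)$.*
3. *Algorithm (3), with suitable $\Phi$ and $\delta$ for each $n$, has regret $\tilde O(n^\beta)$ against $\bar{\mathcal F}$.*
4. *$\mathcal R_n(\operatorname{conv}\mathcal F)=\tilde O(n^\beta)$.*

*Moreover, with $\inf\emptyset=1$,*
$$\max\Big\{\frac12,\ \limsup_{n\to\infty}\frac{\log\mathcal R_n(\mathcal F)}{\log n}\Big\}=\inf\big\{\beta\in[\tfrac12,1):\Gamma_\beta(\mathcal F,0)<\infty\big\}.\tag{4}$$

The threshold $1/2$ cannot be lowered. Indicators of single points have regret at most $\log(n+1)$, whereas on an infinite domain their convex hull has regret $\Omega(\sqrt n)$. See the end of Appendix D.

### 2.3 Comparison with Previous Results

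The bounds of [JPR25] identify rates up to $\sqrt n$. Formula (4) identifies every exponent from $1/2$ onward, and it involves no trees. The distance has to change with the rate, since square-root entropy alone does not determine the regret in this range.

Corollary 1 is the analogue of the universality theorem of [SST11], whose proof requires bounded gradients. Bounded linear losses are also the setting of the recent small-loss bounds on $\ell_p$ balls [May26]. For linear losses, passing to the convex hull is trivial. For logarithmic loss it is not, because a mixture can have exponentially larger likelihood than each of its components. As in [SST11], the potential supplied by the converse need not be efficiently computable.

## 3 Linear Prediction over Convex Sets

The *linear class* of a convex set $K$ has as contexts all affine maps $e=(e_y)_y$ from $K$ into a finite probability simplex. The expert $w\in K$ predicts $e(w)$. We write $\mathcal R_n(K)$ for its minimax regret. Taking $g_t=e_{y_t}$ shows that $\mathcal R_n(K)\le\mathcal V_n(K)$.

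### 3.1 Convex Bodies

For a convex body $K\subset\mathbb R^d$ and an interior point $w$, define
$$I_e(w)=\sum_{y:\,e_y\not\equiv0}\frac{\nabla e_y\nabla e_y^\top}{e_y(w)},\qquad j_K(w)=\sup_e\sqrt{\det I_e(w)},\qquad J(K)=\int_Kj_K(w)\,dw.$$
Thus $j_K$ is the Jeffreys density of the most informative context, chosen separately at each point.

**Theorem 3.** *There is an absolute constant $C$ such that, for every convex body $K\subset\mathbb R^d$ and every $n\ge1$,*
$$\mathcal V_n(K)\le\frac d2\log n+Cd.$$
*Moreover, $0<J(K)<\infty$, and as $n\to\infty$ both $\mathcal R_n(K)$ and $\mathcal V_n(K)$ equal*
$$\frac d2\log\frac n{2\pi}+\log J(K)+o(1).$$

### 3.2 Unit Balls of Banach Spaces

For a real Banach space $X$ with unit ball $B_X$, let $\mathcal F_X$ consist of the binary experts
$$w(1|\xi)=\frac{1+\langle\xi,w\rangle}2,\qquad w\in B_X,\quad\xi\in B_{X^*}.$$
A norm is *$q$-uniformly convex* if $\operatorname{gap}_{\|\cdot\|^q}(u,v)\ge\kappa\|u-v\|^q$ for some $\kappa>0$ and all $u,v$. Equivalently, its modulus of convexity has power type $q$ [BCL94]. Let $q_X$ be the infimum of those $q$ for which $X$ has an equivalent $q$-uniformly convex norm. It is finite exactly when $X$ is superreflexive [Pis75].

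**Theorem 4.** *Let $X$ be infinite-dimensional, and let $r_n$ denote either $\mathcal R_n(\mathcal F_X)$ or $\mathcal V_n(B_X)$.*

*(a) Always $r_n=\Omega(\sqrt n)$. If $X$ is not superreflexive, then $r_n=\Theta(n)$.*

*(b) If $X$ is superreflexive, the exponent of $r_n$ is given by (4), and*
$$1-\frac1{q_X}\le\limsup_{n\to\infty}\frac{\log r_n}{\log n}\le1-\frac1{q_X+1}.$$

*(c) If the norm is $q$-uniformly convex, then $r_n=O(n^{1-1/q}\log^{1/q}n)$. The logarithm can be removed if the dual norm is $q'$-uniformly convex for some $q'$. In particular, for $L_p$ and the Schatten class $S_p$ with $1<p<\infty$,*
$$r_n=\Theta\big(n^{1-1/\max\{2,p\}}\big).$$

*(d) For every $2\le q<\infty$ and $\varepsilon>0$, some norm within a factor $1+\varepsilon$ of the norm of $\ell_q$ has $r_n=\Theta(n^{1-1/(q+1)})$.*

### 3.3 Comparison with Previous Bounds

Expansions like that of Theorem 3 are known for a fixed regular model [Ris96] and for the full simplex [OC98, XB00]. Here the model is chosen adaptively and the boundary is arbitrary, so even the finiteness of $J(K)$ requires proof.

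For Hilbert space, Theorem 4(c) removes the logarithms from the bounds of [RS15, JPR25]. Part (d) shows that the rate $n^{2/3}$ of [BFR20, WHGS22] is the best that any argument insensitive to renorming can give. Its proof places a lower-bound construction of the kind used in those papers on a small face of the ball.

### 3.4 Examples

In the first two examples we use that $\phi(t)=t\log t$ satisfies
$$\operatorname{gap}_\phi(a,b)\ge\frac{(a-b)^2}{8\max\{a,b\}}\ge\frac{(\sqrt a-\sqrt b)^2}8.$$

**Mixtures of $N$ experts.** Parametrize $\bar{\mathcal F}$ by weights $w$ on $N+1$ experts. Each probability has the form $\langle a,w\rangle$ with $a\in[0,1]^{N+1}$. By Cauchy–Schwarz, $\sum_iv_i^2/w_i\ge\langle a,v\rangle^2/\langle a,w\rangle$, so $\sum_i\phi(w_i)-\phi(\langle a,w\rangle)$ is convex. A shift of $8\sum_i\phi(w_i)$ is therefore a $(1/2,0)$-potential. Algorithm (3) takes $O(N)$ time per round and has regret at most $29\sqrt{n\log(N+1)}$ against all mixtures. No lower bound on the probabilities is needed.

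**Sets with a barrier.** Suppose a symmetric body $K$ has a $\nu$-self-concordant barrier $\Psi$, and let $\Phi(w)=\int_0^1\Psi(w/(1+\mu))\,d\mu$. Integrating (B1) of Appendix C shows that $\Phi$ has oscillation $O(\nu)$. By (B2), for $\xi\in K^\circ$ and $g=1-\langle\xi,w\rangle\le2$,
$$\nabla^2\Phi(w)\succeq\xi\xi^\top\int_0^1\frac{d\mu}{(g+\mu)^2}\succeq\frac{\xi\xi^\top}{3g}.$$
Theorem 1, with the reduction in Appendix D, gives $\mathcal V_n(K)=O(\sqrt{\nu n})$.

**Euclidean ball and quantum states.** On the Euclidean ball, a context has the form $e_y=p_y(1-\langle\xi_y,\cdot\rangle)$ with $\sum p_y=1$, $\sum p_y\xi_y=0$ and $\|\xi_y\|\le1$. Hence
$$\operatorname{tr}\big((\mathrm{Id}-ww^\top)I_e(w)\big)\le\sum_yp_y(1+\langle\xi_y,w\rangle)=1,$$
and so $\det I_e(w)\le d^{-d}/(1-\|w\|^2)$. Equality holds for equal weights on the $2d$ signed vectors of an orthonormal basis with one axis through $w$. Therefore
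$$J(K)=d^{-d/2}\,\pi^{(d+1)/2}\big/\,\Gamma\big(\tfrac{d+1}2\big),$$
where $\Gamma$ is Euler's function. The case $d=3$ is a qubit. For $D\times D$ density matrices, Theorem 3 gives the leading term $\frac{D^2-1}2\log n$.

## 4 Proof Sketch of Theorems 2 and 3

**From regret to covers.** Two probabilities near $b$ at root distance $\alpha$ produce regret of order $\alpha m^\beta$ in $m\approx1/b$ rounds. The factor $m^\beta$ cancels against the assumed regret bound, which is the reason for using $\beta$-th powers. This bounds a version of the gapped dimension of [JPR25], and hence the covering numbers.

**From covers to potentials.** We chain approximations from below, so that increments are small wherever the expert's probability is small. This controls martingales in the convex hull. Following Pisier [Pis75], we define the potential by an extremal problem over such martingales.

**A prior for every convex body.** Optimality of the maximum likelihood point limits how many observations can have small probability there. As a result, the likelihood stays large on a sublevel set of one of a small family of sums of rescaled barriers. Either this set has large volume or its gradient image does, and we mix the two corresponding measures. Pairing primal and dual volumes through the Santaló inequalities is an idea we take from work on polytope approximation [NNR20].

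## Appendix A. Finite Class and Coloring Lemmas

We use two tools from [JPR25]. Let $(\mathcal G_t)$ be a filtration, and let $\epsilon_t$ be $\mathcal G_t$-measurable and uniform on $\{\pm1\}$ given $\mathcal G_{t-1}$.

**Lemma 1.** *If $\mathcal A$ is a finite set of bounded predictable sequences and $\hat a$ is any random element of $\mathcal A$, then*
$$\mathbb E\sum_t\epsilon_t\hat a_t\le\Big(2\log|\mathcal A|\cdot\mathbb E\sum_t\hat a_t^2\Big)^{1/2}.$$

*Proof.* The offset lemma of [JPR25] states that $\mathbb E\max_{a\in\mathcal A}\sum_t(\epsilon_ta_t-\lambda a_t^2)\le\log|\mathcal A|/(2\lambda)$ for every $\lambda>0$. Substitute $\hat a$ and optimize $\lambda$. ∎

**Lemma 2 (skipping trees [JPR25]).** *If the nodes of a complete binary tree of depth $D$ are colored with $\ell$ colors, it contains a monochromatic complete binary tree of depth $\lceil D/\ell\rceil$. The two children of a node of the smaller tree lie in that node's left and right subtrees in the original tree.*

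## Appendix B. Missing Proofs in Section 2

### B.1 Proof of Theorem 1

The claimed bound is $10n\delta$. Predicting with $c$ has regret at most $n\log2$, so assume $\delta\le1/4$. Put
$$g_t(w)=w(y_t|x_t),\qquad b_t=g_t(w_t),\qquad a_t=\frac1{b_t+\delta},\qquad\eta=\frac{\delta^{q-1}}2.$$
Let $G_t$ be the objective in (3). Comparing $w_t$ with the midpoint of $w_t$ and $w$ gives
$$G_t(w)\le G_t(w_t)-2h_\beta(w,w_t)^q+2s.$$

Let $\Delta=g_t(w)-b_t$. If $\Delta\ge\delta$, then (2) and $q\ge2$ give
$$2h_\beta(w,w_t)^q\ge\frac{\Delta^{q-1}}2\cdot\frac\Delta{b_t+\Delta}\ge\frac{\Delta\delta^{q-2}}2\cdot\frac\delta{b_t+\delta}=\eta a_t\Delta.$$
Thus $\eta a_t\Delta-2h_\beta(w,w_t)^q\le\eta a_t\delta$ for every $w$, and
$$\max G_{t+1}\le\max G_t+\eta a_tb_t+\eta a_t\delta+2s.$$
Sum over $t$ and use $(H+2ns)/\eta=2n\delta$. For every $w\in\bar{\mathcal F}$ we get
$$\sum_ta_t\big(g_t(w)-b_t\big)\le2n\delta+\delta\sum_ta_t.\tag{5}$$

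We bound $\sum_ta_t$ using (5) itself; a related self-bounding step appears in [OLL17]. Take $w=c$. Since $g_t(c)=1/2$ and $a_tb_t\le1$, we obtain $(\frac12-\delta)\sum_ta_t\le n+2n\delta$. Hence $\sum_ta_t\le6n$, and the right side of (5) is at most $8n\delta$. Finally,
$$\log\frac{g_t(w)}{g_t(\hat w_t)}\le2\delta+\log\frac{g_t(w)+\delta}{b_t+\delta}\le2\delta+a_t\big(g_t(w)-b_t\big).$$
Summing over $t$ completes the proof. ∎

### B.2 Proof of Theorem 2

Adding $c$ to $\mathcal F$ raises the regret by at most $\log2$. After doubling $A$, we may therefore assume $c\in\mathcal F$. Below, $\Lambda(z)$ stands for $C\log^C(ez)$, where $C$ depends only on $\beta,r$ and may change from line to line.

**Lemma 3 (covering).** *For $\alpha\in(0,1/2]$ and $T\ge1$, there is a set $V$ of forecasting rules, each depending only on the contexts seen so far, such that*
$$\log|V|\le(A/\alpha)^q\Lambda(AT/\alpha).$$
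*For each $f\in\mathcal F$ and $x_{1:T}$, some $v\in V$ satisfies $|v(y|x_{1:t})^\beta-f(y|x_t)^\beta|\le2\alpha$ for all $t$ and $y$.*

*Proof.* Round the predictions to a grid of size $M=O(\alpha^{-2})$, with error at most $\theta=\alpha^2/16$. This changes root distances by at most $\theta^\beta\le\alpha$.

Consider complete binary trees in which each node carries a context, and its two outgoing edges carry grid predictions at root distance greater than $\alpha$. The *dimension* of a rounded class is the largest depth of such a tree in which every path is realized by a member of the class. We first bound the depth $D$ of any such tree for the rounded $\mathcal F$.

At each node, some label $y$ has edge probabilities $b<b'$ with $b'^\beta-b^\beta>\alpha$. Put $\Delta=b'-b$ and $m=\lceil1/(2b')\rceil$. By (2),
$$\Delta\ge\alpha^2,\qquad m\le1/b'\le\alpha^{-2},\qquad\Delta/b'\ge\alpha m^\beta.$$
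Repeat the node's context $m$ times. Follow the edge $b'$ if $y$ occurs at least once, and the edge $b$ otherwise. For each edge, take the least probability of following it under an expert whose rounded prediction matches it. The two numbers sum to at least
$$1+(1-b)^m-(1-b')^m-2m\theta\ \ge\ 1+\frac\Delta{4b'}-\frac\Delta{8b'}\ \ge\ 1+\frac{\alpha m^\beta}8.$$
Here we used the mean value theorem and $(1-b')^{m-1}\ge1/2$.

Color the nodes by $\lfloor\log_2m\rfloor$. Lemma 2 gives a tree of depth $D'\ge D/\Lambda(1/\alpha)$ whose block lengths lie in one interval $[m_0,2m_0)$. Play the blocks along this tree, pad to $2m_0D'$ rounds, and apply (1) with one realizing expert for each path. Since $\alpha m_0^\beta\le1$, this gives
$$\frac{D'\alpha m_0^\beta}{16}\le\mathcal R_{2m_0D'}(\mathcal F)\le A(2m_0D')^\beta\log^r(2em_0D').$$
The factor $m_0^\beta$ cancels. The dimension is therefore at most $D_*=(A/\alpha)^q\Lambda(A/\alpha)$.

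We build $V$ by the version-space method of [BPS09]. Given a nonempty subclass and a context, consider the grid values for which restricting the subclass to that value preserves its dimension. Any two are within root distance $\alpha$, since otherwise their trees could be joined into a deeper one. Predict one of these values, or an arbitrary grid value if there is none, according to a fixed rule.

If the rounded value of $f$ is farther than $\alpha$ from this prediction, output that value instead and restrict the subclass to it. Each correction lowers the dimension, so there are at most $D_*$ corrections. Their times and values specify a rule that depends only on the contexts. There are at most $(TM+1)^{D_*}$ such rules. ∎

**Lemma 4 (chaining).** *In the setting of Appendix A, on a finite probability space, let $x_t$, $y_t$ and $\chi_t\in\{0,1\}$ be predictable. Let $f$ be any random element of $\mathcal F$, and put $z_t=f(y_t|x_t)$. If $\mathbb E\chi_tz_t\le\mu$ for all $t\le T$, then*
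$$\mathbb E\sum_{t\le T}\epsilon_t\chi_tz_t\le AT^\beta\mu^{1-\beta}\Lambda(AT).$$

*Proof.* For $j\ge1$, let $V_j$ be given by Lemma 3 with $\alpha=2^{-j}$. Select $v^j\in V_j$ approximating $f$ on the realized contexts. Set $u_t^0=0$ and
$$u_t^j=\big(v^j(y_t|x_{1:t})^\beta-2^{1-j}\big)_+^{1/\beta}.$$
Then $0\le z_t^\beta-(u_t^j)^\beta\le2^{2-j}$. By the mean value theorem,
$$0\le z_t-u_t^j\le2^{3-j}z_t^{1-\beta}\qquad(j\ge0).$$

The sequence $\chi_t(u_t^j-u_t^{j-1})$ is selected from at most $|V_j||V_{j-1}|$ predictable sequences, where $|V_0|=1$. Since $2-2\beta\le1$, Jensen's inequality gives $\mathbb E\chi_tz_t^{2-2\beta}\le\mu^{2-2\beta}$ and $\mathbb E\chi_tz_t^{1-\beta}\le\mu^{1-\beta}$. Telescoping up to level $k$ and applying Lemma 1, we bound the expectation by
$$\mu^{1-\beta}\Big(2^{3-k}T+\sum_{j=1}^k2^{4-j}\sqrt{2T\log(|V_j||V_{j-1}|)}\Big).$$
Take the least $k\ge0$ with $2^{-k}\le AT^{-1/q}$. As $q\ge2$, the quantity $2^{-j}(A2^j)^{q/2}$ is nondecreasing in $j$. Each of the $O(\log(eT))$ terms in parentheses is therefore at most $AT^\beta\Lambda(AT)$. ∎

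A *dyadic martingale* is a finite binary tree labeled by elements of $\bar{\mathcal F}$, in which each internal node is the midpoint of its two children. Let $h(u)$ be the root distance between the children of node $u$. The *energy* of the martingale is $\mathbb E\sum_u(h(u)^q-s)_+$, summed over the internal nodes of a path generated by fair coin flips.

**Lemma 5 (martingales).** *Every dyadic martingale has energy at most $A^q\Lambda(A/s)$.*

*Proof.* At each node with $h(u)^q>s$, choose $(x,y)$ for which the children's probabilities $b<b'$ satisfy $(b'^\beta-b^\beta)^q\ge h(u)^q/2$. By (2), $b'-b\ge s/2$.

Assign the node the type $(\Delta,\mu)$, where $\Delta$ and $\mu$ are the powers of two with
$$\Delta\le b'-b<2\Delta,\qquad\mu/2<b'\le\mu.$$
There are $O(\log^2(e/s))$ types, and a node of this type contributes at most $2^{q+2}\Delta^q/\mu$.

Fix a type, and let $N$ count its nodes on the path. At the $t$-th such node, let $(x_t,y_t)$ be the chosen pair, let $\chi_t=1$, and let $\epsilon_t=1$ exactly when the path moves toward $b'$. For $t>N$, use $\chi_t=0$, a fixed pair, and fresh signs. Let $\mathcal G_{t-1}$ record everything before $\epsilon_t$ is drawn.

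The final leaf is a finite mixture of experts. Draw $f$ from this mixture. Its conditional mean at any node is that node's label. Consequently $\mathbb E\chi_tz_t\le\mu$ and $\mathbb E\epsilon_t\chi_tz_t\ge\frac\Delta2\mathbb E\chi_t$. Lemma 4 gives
$$\tfrac\Delta2\,\mathbb E\min\{N,T\}\le AT^\beta\mu^{1-\beta}\Lambda(AT).$$
For a suitable integer $T\le A^q\mu\Delta^{-q}\Lambda(A/s)$, the right side is at most $\Delta T/4$. Thus $\mathbb P(N\ge T)\le1/2$.

The same bound holds in every subtree, so $\mathbb P(N\ge jT)\le2^{-j}$ and $\mathbb EN\le2T$. Multiply by the contribution of one node and sum over types. ∎

To finish the proof of Theorem 2, let $U(w)$ be the supremum of the energies of martingales rooted at $w$. Joining two martingales at their midpoint shows that
$$U\big(\tfrac{u+v}2\big)\ge\tfrac12U(u)+\tfrac12U(v)+\big(h_\beta(u,v)^q-s\big)_+.$$
The function $\Phi=\sup U-U$ is bounded and midpoint convex, hence convex. By Lemma 5, it is a potential of the required height. ∎

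### B.3 Proof of Corollary 1

Theorem 2 gives (1)⇒(2), and Theorem 1 gives (2)⇒(3). The implications (3)⇒(4)⇒(1) are immediate. Theorem 1 with $s=0$ gives "$\le$" in formula (4).

For the reverse inequality, suppose $\mathcal R_n(\mathcal F)=O(n^\beta)$. Take $\beta'\in(\beta,1)$ and write $q'=1/(1-\beta')=q(1+\gamma)$. Theorem 2 supplies $(\beta,2^{-j})$-potentials $\Phi_j$ of height polynomial in $j$. Hence $\Phi=\sum_{j\ge1}2^{-\gamma j}\Phi_j$ is bounded.

Given $u\ne v$, choose $j$ with $2^{-j}\le h_\beta(u,v)^q/2<2^{1-j}$. This term alone gives $\operatorname{gap}_\Phi(u,v)\ge\frac12\,4^{-\gamma}h_\beta(u,v)^{q'}$. Since $h_{\beta'}\le2h_\beta$, a multiple of $\Phi$ is a $(\beta',0)$-potential. ∎

## Appendix C. Proof of Theorem 3

### C.1 Preliminaries

By the Blaschke–Santaló inequality, we can place the origin inside $K$ so that $|K||K^\circ|\le(2\pi e/d)^d$. The reverse inequality [BM87] states that
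$$|M|\,|(M-z)^\circ|\ge(c_1/d)^d$$
for every convex body $M$ and interior point $z$, where $c_1>0$ is absolute.

Up to scaling, the nonzero nonnegative affine functions on $K$ are $g_\xi=1-\langle\xi,\cdot\rangle$ with $\xi\in K^\circ$. They satisfy $\min_\xi g_\xi(w)=1-\|w\|_K$.

Every convex body has a $\nu$-self-concordant barrier $\Psi$ with $\nu=d$ [LY21]. Write $\|v\|_z^2=v^\top\nabla^2\Psi(z)v$. We use the following standard properties at interior points $z$ [Nes04, Chapter 4]:

- **(B1)** $\langle\nabla\Psi(z),u-z\rangle\le\nu$ for $u\in K$.
- **(B2)** $\|v\|_z\ge|\langle\xi,v\rangle|/g_\xi(z)$ for $\xi\in K^\circ$, because the Dikin ellipsoid lies in $K$.
- **(B3)** $\Psi(z+v)-\Psi(z)-\langle\nabla\Psi(z),v\rangle\ge\|v\|_z-\log(1+\|v\|_z)\ge\frac14\min\{\|v\|_z^2,1\}$.

A learner who plays interior points may replace each concave $g_t$ by an affine majorant touching it at $w_t$. This can only increase the regret, so we assume $g_t=g_{\xi_t}$. Put $L=\prod_tg_t$. If $\pi$ is a nonzero measure of mass at most one on the interior of $K$, playing the posterior mean has total loss at most $-\log\int L\,d\pi$.

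### C.2 Construction of the Prior

Let $\mu_j=100^{-j}$ for $j\ge0$, and define
$$\Psi_j(w)=\mu_j\,\Psi\Big(\frac w{1+\mu_j}\Big).$$
For $u,w\in K$, apply (B1) at $w/(1+\mu_j)$ to the point $(w+\mu_ju)/(1+\mu_j)$. This shows that $\nabla\Psi_j(w)\in dK^\circ$.

For $m\ge0$, let $\mathcal P_m$ be the set of tuples $k=(k_0,\dots,k_m)$ of positive integers with sum at most $\kappa_m=5d+m$. Then $|\mathcal P_m|\le2^{\kappa_m}$. Each function $\Phi_k=\sum_jk_j\Psi_j$ is smooth and strictly convex, with gradients in $d\kappa_mK^\circ$.

On the interior of $K$, define
$$\lambda_m(E)=\frac{|E\cap\{w:1-\|w\|_K\le2\mu_m\}|}{2d\mu_m|K|},\qquad\tau_k(E)=\frac{|\nabla\Phi_k(E)|}{(d\kappa_m)^d|K^\circ|}.$$
Both measures have mass at most one, and so does
$$\pi=\sum_{m\ge0}2^{-m-2}\Big(\lambda_m+2^{-\kappa_m}\sum_{k\in\mathcal P_m}\tau_k\Big).$$

**Lemma 6.** *Let $n\ge2d$ and $\delta=d/n$. Let $w_0$ maximize $L$ over $(1-\delta)K$, and put $\rho=1-\|w_0\|_K$. Then, for an absolute constant $C$,*
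$$\int L\,d\pi\ge e^{-Cd}\,n^{-d/2}\rho^{-1/4}\max_KL.$$

*Proof.* **Optimality.** The affine function $\ell(w)=\sum_tg_t(w)/g_t(w_0)$ is at most $n$ on $(1-\delta)K$. In particular $0\le\ell(0)\le n$, and on $K$,
$$\ell\le\frac n{1-\delta}\le n+2d.\tag{6}$$
By concavity of the logarithm, $\max_KL\le e^{2d}L(w_0)$.

**Choice of the weights.** Choose $m$ with $\mu_{m+1}<\rho\le\mu_m$. Say that $\xi\in K^\circ$ has level $j$ if
$$\mu_{j+1}<\min\{1,g_\xi(w_0)\}\le\mu_j.$$
All levels lie in $\{0,\dots,m\}$. Let $n_j$ count the $\xi_t$ of level $j$. Then $\sum_jn_j/\mu_j\le n+\ell(0)\le2n$. Also $\sum_{j\le m}\delta/\mu_j\le2$, since $\mu_m\ge\rho\ge\delta$. It follows that
$$k_j=\lceil\delta(n_j+d)/\mu_j\rceil$$
defines a tuple $k\in\mathcal P_m$.

For $w\in K$, let $r_j(w)$ be the supremum of $|g_\xi(w)/g_\xi(w_0)-1|$ over $\xi$ of level $j$, or zero if there is no such $\xi$. Apply (B2) at $z=w_0/(1+\mu_j)$ with $v=(w-w_0)/(1+\mu_j)$. It gives
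$$\|v\|_z\ge\sup_{\xi\in K^\circ}\frac{|\langle\xi,w-w_0\rangle|}{g_\xi(w_0)+\mu_j}\ge\frac{r_j(w)}{101}.$$
By (B3), with $c_0=1/(4\cdot101^2)$,
$$D(w):=\Phi_k(w)-\Phi_k(w_0)-\langle\nabla\Phi_k(w_0),w-w_0\rangle\ge c_0\delta\sum_j(n_j+d)\min\{r_j(w)^2,1\}.$$

**A set of large likelihood.** Put $a=c_0\delta d/4$ and $M=\{w\in K:D(w)\le a\}$. For $w\in M$, every $r_j(w)$ is at most $1/2$, and $\sum_jn_jr_j(w)^2\le d/4$. Thus
$$\tfrac12\le g_\xi(w)/g_\xi(w_0)\le\tfrac32\qquad\text{for all }\xi\in K^\circ.$$
Consequently $w$ is interior to $K$, it satisfies $1-\|w\|_K\le2\mu_m$, and $2w_0-w\in K$.

Applying (6) at $2w_0-w$ gives $\ell(w)-n\ge-2d$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain $\log(L(w)/L(w_0))\ge-2d-d/4$. Therefore
$$L\ge e^{-5d}\max_KL\qquad\text{on }M.\tag{7}$$

**Its prior mass.** The set $M$ is a convex body, and $D=a$ on its boundary. If $\zeta$ is interior to $a(M-w_0)^\circ$, then $D(w)-\langle\zeta,w-w_0\rangle$ vanishes at $w_0$ and is positive on $\partial M$. It therefore has a stationary point in $M$. Hence
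$$|M|\,|\nabla\Phi_k(M)|\ge a^d\,|M|\,|(M-w_0)^\circ|\ge(c_1a/d)^d.$$
Now use $a=c_0d^2/(4n)$, the bound $\kappa_m^d\le(5d)^de^{m/5}$, and the Blaschke–Santaló inequality. They give
$$\lambda_m(M)\,\tau_k(M)\ge e^{-Cd}n^{-d}e^{-m/5}100^m.$$
By the arithmetic–geometric mean inequality and $8e^{1/5}<10$,
$$\pi(M)\ge2^{-m-1}\big(2^{-\kappa_m}\lambda_m(M)\tau_k(M)\big)^{1/2}\ge e^{-C'd}n^{-d/2}\,10^{m/2}.$$
Finally, $10^{m/2}\ge(100\rho)^{-1/4}$. Together with (7), this proves the lemma. ∎

Lemma 6 gives the first assertion of Theorem 3 for $n\ge2d$. For $n<2d$, let $w^*$ maximize $L$ on $K$. Then $L\ge2^{-n}L(w^*)$ on $(K+w^*)/2$, and this set has $\pi$-mass at least $2^{-d}/(8d)$. The regret is therefore $O(d)$.

### C.3 Asymptotic Lower Bound

The function $j_K$ is finite on the interior of $K$, because $e_y=p_yg_{\xi_y}$ with $\sum_yp_y=1$. It is positive, as one sees by taking $e$ to be the barycentric coordinates of a simplex containing $K$. It is continuous, because $g_\xi(w')/g_\xi(w)\to1$ uniformly in $\xi$ as $w'\to w$.

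Fix $0<J'<J(K)$ and $\eta\in(0,1/2)$. Choose finitely many disjoint open cubes $U_i$, with closures interior to $K$ and centers $w_i$, together with contexts $e^i$, such that:

- $I_i=I_{e^i}(w_i)$ is nonsingular, and $\sum_i|U_i|\sqrt{\det I_i}\ge J'$;
- $|g_\xi(w)/g_\xi(w_i)-1|\le\eta$ for all $w\in U_i$ and $\xi\in K^\circ$.

For the first $\lceil\sqrt n\rceil$ rounds, use the barycentric context. The mean of the observed vertices estimates $w$ consistently. If this mean lies in $U_i$, use $e^i$ in all remaining rounds. Otherwise continue arbitrarily.

Let $E_i$ be the event that $U_i$ is selected and that each letter $y$ then occurs at least $(1-2\eta)ne^i_y(w_i)$ times. These events are disjoint. Under the law $P_w$ of an expert $w\in U_i$, the law of large numbers gives $P_w(E_i)\to1$.

For $\mathbf y\in E_i$, the Hessian of $w\mapsto-\log P_w(\mathbf y)$ on $U_i$ is at least $\gamma nI_i$, where $\gamma=(1-2\eta)/(1+\eta)^2$. Expanding around the maximizer over the closed cube gives
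$$\int_{U_i}P_w(\mathbf y)\,dw\le\Big(\frac{2\pi}{\gamma n}\Big)^{d/2}(\det I_i)^{-1/2}\sup_{w\in K}P_w(\mathbf y).$$
Rearrange, and sum over $\mathbf y\in E_i$ and over $i$. By (1) and dominated convergence,
$$e^{\mathcal R_n(K)}\ge\Big(\frac{\gamma n}{2\pi}\Big)^{d/2}\big(J'-o(1)\big).$$
Letting $\eta\to0$ and $J'\uparrow J(K)$ proves the lower bound. Comparison with the first assertion of the theorem shows that $J(K)<\infty$.

### C.4 Asymptotic Upper Bound

As in [XB00], we add a small boundary component to the Jeffreys prior. Fix $\eta\in(0,1)$ and use the prior
$$(1-\eta)\frac{j_K(w)\,dw}{J(K)}+\eta\,\pi(dw).$$
Choose $\rho_0>0$ with $\eta e^{-Cd}\rho_0^{-1/4}\ge(2\pi)^{d/2}/J(K)$. If $\rho\le\rho_0$, Lemma 6 gives the required bound.

If $\rho>\rho_0$ and $n>d/\rho_0$, then $w_0$ is interior to $(1-\delta)K$. It is therefore a stationary point and a global maximizer of $L$. The functions $e_t=g_t/(ng_t(w_0))$ sum to one and so form a context. Hence
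$$I:=-\tfrac1n\nabla^2\log L(w_0)=I_e(w_0)$$
satisfies $\det I\le j_K(w_0)^2$.

On the compact set $(1-\rho_0/2)K$, the second and third derivatives of $n^{-1}\log L$ are bounded uniformly over all sequences. Also $j_K$ is uniformly continuous there and bounded away from zero. Taylor expansion on $\|v\|\le n^{-2/5}$ gives, uniformly,
$$\int\frac{L}{L(w_0)}\,j_K\ \ge\ (1-o(1))\,j_K(w_0)\int_{\|v\|\le n^{-2/5}}e^{-\frac n2v^\top(I+n^{-1/10}\mathrm{Id})v}\,dv\ \ge\ (1-o(1))\Big(\frac{2\pi}n\Big)^{d/2}.$$
The regret is at most $\frac d2\log\frac n{2\pi}+\log J(K)-\log(1-\eta)+o(1)$. Let $\eta\to0$. ∎

## Appendix D. Proof of Theorem 4

Clearly $\mathcal R_n(\mathcal F_X)\le\mathcal V_n(B_X)$. A nonnegative concave function on $B_X$ is bounded by twice its value at the origin, so it has a continuous tangent at every interior point. After scaling, this tangent has the form $(1+\langle\xi,\cdot\rangle)/2$ with $\xi\in B_{X^*}$. Algorithm (3) plays an interior point before seeing the context, so Theorem 1 also bounds $\mathcal V_n(B_X)$. Playing the origin gives $\mathcal V_n(B_X)\le n\log2$.

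Below, $g=(1-\langle\xi,\cdot\rangle)/2$ with $\xi\in B_{X^*}$. For $u,v\in B_X$, put $\Delta=|g(u)-g(v)|$ and $M=\max\{g(u),g(v)\}$. By (2), to construct a potential of order $q$ it suffices to show $\operatorname{gap}_\Phi(u,v)\gtrsim\Delta^q/M$ whenever $\Delta>0$. Implicit constants may depend on $X$ and $q$.

**Proof of (a).** By Dvoretzky's theorem there are $b_1,\dots,b_n\in X$ with $\|a\|_2\le\|\sum a_ib_i\|\le2\|a\|_2$. Use Hahn–Banach extensions of the coordinate functionals as contexts, and the points $\sum_i\pm b_i/(2\sqrt n)$ as experts. By (1), the regret is at least $n\log(1+1/(2\sqrt n))$.

If $X$ is not superreflexive, James's criterion [Jam72] provides, for every $N$, points $w_j\in B_X$ and $\xi_i\in B_{X^*}$ with
$$\langle\xi_i,w_j\rangle=\tfrac12\mathbf 1\{i\le j\}\qquad(i,j\le N).$$
Take $N=2^n$ and run binary search, moving to the upper half when the outcome is $1$. The sum in (1) is at least $(3/4+1/2)^n$.

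**Proof of (b).** By (a), Corollary 1 and the reduction above, both games have the exponent (4).

If $\|\cdot\|'$ is an equivalent $q$-uniformly convex norm, then $\Phi(w)=(\|w\|')^q$ satisfies $\operatorname{gap}_\Phi\gtrsim\Delta^q\ge\Delta^{q+1}/M$. Theorem 1 gives
$$r_n=O\big(n^{1-1/(q+1)}\big).\tag{8}$$

Conversely, a $(\beta,0)$-potential satisfies $\operatorname{gap}_\Phi(u,v)\gtrsim\|u-v\|^q$ with $q=1/(1-\beta)$. Symmetrize it and subtract $\Phi(0)$. The resulting function is $\gtrsim\|w\|^q$, and it is Lipschitz on $\frac34B_X$ because it is bounded and convex. A small sublevel set $B'$ is therefore a symmetric convex neighborhood of the origin inside $\frac12B_X$.

For $u,v\in B'$, the Lipschitz bound shows that $B'$ contains a ball of radius $\gtrsim\|u-v\|^q$ around their midpoint. Its gauge is thus an equivalent $q$-uniformly convex norm, and $q\ge q_X$.

**Proof of (c).** Put $N(w)=\|w\|^q$. Since $1-\|w\|\le2g(w)$, we have $1-N\le2qM$ on the segment from $u$ to $v$.

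First take $\Phi=-\log(1+s-N)$ with $s=1/n$. Its oscillation is $\log(n+1)$, and
$$\operatorname{gap}_\Phi(u,v)\gtrsim\frac{\|u-v\|^q}{s+M}.$$
If $M\ge s$, this dominates a multiple of $\Delta^q/M$. If $M<s$, then $\Delta^q/M\le s$. Theorem 1 gives the first claim.

Now suppose the dual norm is $q'$-uniformly convex. Put $\theta=1/q'\le1/2$ and $\Phi=-(1-N)^\theta$. Using the first two derivatives of $t\mapsto-(1-t)^\theta$, we get
$$\operatorname{gap}_\Phi(u,v)\gtrsim M^{\theta-1}\|u-v\|^q+M^{\theta-2}\big(N(u)-N(v)\big)^2.\tag{9}$$
If $M\ge1/4$, the first term suffices. Otherwise $\|u\|,\|v\|\ge1/2$, so $|N(u)-N(v)|\gtrsim\big|\|u\|-\|v\|\big|$.

Let $\zeta$ be a norming functional of $v$. Evaluating at $v$ gives $\|(\xi+\zeta)/2\|\ge1-2M$, and hence $\|\xi-\zeta\|\lesssim M^\theta$. Also $\langle\zeta,u-v\rangle\le\|u\|-\|v\|$. Combining these facts, and then exchanging $u$ and $v$, we find
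$$\Delta\lesssim\big|\|u\|-\|v\|\big|+M^\theta\|u-v\|.$$
So (9) dominates a multiple of $\Delta^q/M$, and Theorem 1 applies with $s=0$.

The spaces $L_p$ and $S_p$ are $\max\{2,p\}$-uniformly convex [BCL94], and their duals belong to the same families. For $p\le2$, the matching lower bound is (a). For $p>2$, repeat the argument of (a) in an isometric copy of $\ell_p^n$ to obtain $n\log(1+n^{-1/p})$.

**Proof of (d).** Let $\varepsilon\le1$, and let $b_0,b_1,\dots$ be the standard basis of $\ell_q$, with coordinate functionals $b_i^*$. Let $P$ be the set of nonnegative vectors of norm at most one that are supported on $i\ge1$. Take as the new unit ball the closed convex hull of $B_{\ell_q}$ and the points $\pm z_p$, where
$$z_p=(1+\varepsilon)b_0+\varepsilon p,\qquad p\in P.$$
This ball lies between $B_{\ell_q}$ and $(1+2\varepsilon)B_{\ell_q}$, so (8) gives the upper bound.

The functionals $\xi_i=(-b_0^*+\varepsilon b_i^*)/(1+\varepsilon)$ are bounded by one in absolute value on the new ball. Moreover,
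$$z_p(1|\xi_i)=\kappa p_i,\qquad\kappa=\frac{\varepsilon^2}{2(1+\varepsilon)}.$$
On $\xi_1,\dots,\xi_T$, the class therefore realizes every prediction vector in $\{0,\mu\}^T$, where $\mu=\kappa T^{-1/q}$. Repeat each context $m=\lceil1/\mu\rceil$ times. The sum in (1) is at least
$$\big(2-(1-\mu)^m\big)^T\ge(2-1/e)^T.$$
This is regret $\Omega(T)$ in $O(T^{1+1/q})$ rounds, which matches (8). Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

The convex hull of the point indicators on an infinite domain realizes $\{0,1/T\}^T$ on any $T$ contexts. The same calculation with $\mu=1/T$ gives the $\Omega(\sqrt n)$ bound stated after Corollary 1.
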